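# The Minimax Regret of Communication-Constrained Bandits under Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $K$-armed stochastic bandit whose rewards reach the learner through a power-constrained Gaussian channel. Mayekar, Scarlett and Tan introduced this problem and left open an additive gap of order $\frac{KB\log B}{\mathtt{SNR}\wedge 1}$ between their regret bounds, where $B$ bounds the $L_2$-norm of the rewards. We determine the minimax regret up to universal constant factors, for every $K$, $B$, $\mathtt{SNR}$ and horizon $T$. The correct additive term is $\frac{B\ln K}{\mathtt{SNR}}$ plus $KB$ times an explicit factor of order at most $1+\log^*B$. In particular, neither earlier bound is tight. Our algorithm, $\mathtt{OE}\text{-}\mathtt{MOSS}$, explores in short bursts in which most pulls use no transmission energy, and it plays its best known arm between bursts. Our lower bound shows that the iterated logarithm cannot be removed, even with two arms.

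## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among $K$ arms with unknown reward distributions and competes with the best arm. In distributed applications, a remote client observes the rewards and reports them over a limited uplink. For noiseless digital links, Hanna, Yang and Fragouli [5] showed that a few bits per round on average preserve the centralized regret. Mitra, Hassani and Pappas [11] obtained an analogous result for linear bandits.

Mayekar, Scarlett and Tan [10] replaced the digital link by an additive white Gaussian noise (AWGN) channel. With $s=\mathtt{SNR}\wedge1$, they bounded the minimax regret by

$$
\Omega\Big(\sqrt{KT/s}+KB\Big)\ \le\ R_T^*\ \le\ O\Big(\sqrt{KT\ln T/s}+KB+\frac{KB\log B}{s}\Big),\tag{1}
$$

where the lower bound requires $T=\Omega(K/s)$. They noted that the $\ln T$ factor can be removed by using $\mathtt{MOSS}$ [2], and they posed the additive gap as an open problem. To our knowledge, (1) has not been improved since.

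The last term of (1) is the cost of locating every mean to constant accuracy before any arm is exploited. It dominates when the reward range is large or the channel is weak. This raises two questions.

**Q1:** *Must the regret contain a term of order $KB/\mathtt{SNR}$?*

**Q2:** *What is the order of the minimax regret jointly in $K$, $T$, $B$ and $\mathtt{SNR}$?*

### 1.1 Our Contributions

We answer **Q1** in the negative and resolve **Q2** completely. Write $\wedge$ and $\vee$ for minimum and maximum, and $\log$ for the base-2 logarithm. Let $\log^*x$ be the number of applications of $\log$ needed to bring $x$ to at most $1$. Put $M=B(s\vee K/T)$ and

$$
\Lambda_1=\big[\log^*(B\wedge T)-\log^*(K\vee\mathtt{SNR})\big]_+,\qquad
\Lambda_2=\big[\log^*(B\wedge T)-\log^*M\big]_+,
$$

$$
\Phi=T\sqrt{\ln\Big(1+\frac{K}{sT}\Big)}+\frac{B\ln K}{\mathtt{SNR}}+KB\,(1+\Lambda_1+\Lambda_2).
$$

Theorems 3.1 and 4.5 show that, for all $K\ge2$, $T\ge1$, $B\ge1$ and $\mathtt{SNR}>0$,

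$$
R_T^*=\Theta(BT\wedge\Phi)\tag{2}
$$

with universal constants. The first term of $\Phi$ is at most $\sqrt{KT/s}$, and it has this order when $T\ge K/s$. We highlight three consequences.

- **A smaller upper bound.** We always have
$$R_T^*=O\Big(\sqrt{KT/s}+\frac{B\ln K}{\mathtt{SNR}}+KB(1+\log^*B)\Big).$$
The gain over (1) can be polynomial. For $\mathtt{SNR}=1/K$, $B=K^2$ and $T=K^4$, the upper bound in (1) has order $K^4\ln K$, whereas $R_T^*=\Theta(K^3\ln K)$.
- **A larger lower bound.** For $K=2$, $\mathtt{SNR}=1$ and $T=B\ge2$, the bounds in (1) have orders $B$ and $B\log B$. The true order is $B\log^*B$.
- **Short horizons.** The characterization includes $T<K/s$, where the channel carries less than one bit per arm over the whole game.

Our proofs use several existing ideas. The linear encoder and its repeated re-centering come from [10], and are related to the Schalkwijk–Kailath scheme [12]. On–off signaling is the classical way to use a channel on which silence is free [13]. We choose thresholds from a random subsample, as in Floyd–Rivest selection [3], and we screen arms as in distilled sensing [6] and sequential sparse recovery [9].

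Gallager and Nakiboğlu [4], following Kramer and Zigangirov, showed that rare loud transmissions make the error probability of Gaussian feedback codes decay as a tower of exponentials. They also proved a converse of the same form. These mechanisms underlie our pruning routine and our lower bound for $\Lambda_1$. Schedules with $\log^*$ many stages appear in best-arm identification [1]. Finally, Lau, McMorrow, Jamieson and Scarlett [8] use a safe arm in batched linear bandits with noiseless one-bit feedback, and obtain an additive communication term analogous to our $B\ln K/\mathtt{SNR}$.

## 2 Setup and Preliminaries

We use the model of [10].

**The bandit game over an AWGN channel:** In round $t\in[T]$, the learner selects an arm $A_t$ and side information $S_t$, using its past observations and a private random seed. A memoryless client observes the reward $X_{t,A_t}$ and encodes it. The learner receives

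$$Y_t=C_t(X_{t,A_t},S_t)+Z_t,$$

where the $Z_t$ are independent $\mathcal N(0,\sigma^2)$ variables. On every instance and in every round, we require

$$
\mathbb E\big[C_t(X_{t,A_t},S_t)^2\big]\le P.\tag{3}
$$

We abbreviate $\rho=\mathtt{SNR}=P/\sigma^2$ and rescale so that $\sigma=1$.

*Remark 1.* The expectation in (3) covers all randomness, including that of earlier rounds. This is the sense in which the algorithm $\mathtt{UE}\text{-}\mathtt{UCB}$++ of [10] meets the constraint. Our side information will be two real numbers and the choice of one of three encoders.

**Reward distributions:** Rewards are independent across rounds and arms. Arm $i$ has a fixed distribution with mean $\mu_i$ and second moment at most $B^2$. Its centered reward is subgaussian with variance factor $1$, meaning that $\mathbb E e^{z(X-\mu_i)}\le e^{z^2/2}$ for all real $z$.

**Regret:** Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i\le2B$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$. The minimax regret $R_T^*$ is the infimum of the worst-case regret over schemes satisfying (3).

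**Notation:** The symbol $\lesssim$ hides a universal constant, and $\|\cdot\|$ is the $L_2$-norm of a random variable. We set

$$\tau=sT/K,\qquad T_0=T\wedge(K/s),\qquad h=\sqrt{\ln(e+1/\tau)}.$$

Then $M=KB/T_0$. Considering $\tau\le1$ and $\tau>1$ separately shows that $T_0h\lesssim\Phi$. Constant multiples, fixed positive powers and a single exponentiation each change $\log^*$ by $O(1)$.

**Fact 1.** *For a uniformly random set of $n$ arms, the expected number of arms whose mean exceeds every mean in the set is at most $K/n$.*

Indeed, after sorting the arms by decreasing mean, the expected number preceding the first sampled arm is $(K-n)/(n+1)$.

**$\mathtt{MOSS}$ bandit algorithm:** We use the following guarantee, rescaled from [7, Theorem 9.1].

**Lemma 2.1.** *In an ordinary bandit with at most $K$ arms and subgaussian noise of known variance factor $v$, the regret of $\mathtt{MOSS}$ over $T$ rounds is at most $39\sqrt{vKT}+\sum_i\Delta_i$.*

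## 3 Information-Theoretic Lower Bound

**Theorem 3.1.** *There is a universal constant $c>0$ such that, for all $K\ge2$, $T\ge1$, $B\ge1$ and $\mathtt{SNR}>0$,*

$$R_T^*\ge c\,(BT\wedge\Phi).$$

The proof is in Appendix B. The term $B\ln K/\mathtt{SNR}$ arises because naming the best arm requires energy of order $\ln K$.

The two iterated logarithms count forced returns to very poor arms, and they have different causes. The term $\Lambda_1$ is due to channel noise: one more pull can raise the learner's confidence by only a bounded number of exponentiations. The term $\Lambda_2$ is due to reward noise. Large improvements must be ruled out early, but the energy needed to rule out small ones is available only later. In the meantime, the learner cannot afford to learn which arms are very poor.

*Remark 2.* It matters that (3) is a constraint in expectation. Under the peak constraint $|C_t|\le\sqrt P$, every scheme has worst-case regret at least $\frac{KB}{8\rho}\ln(1+\frac{\rho T}{2K})$; see Appendix B.5. For $\rho\le1$ and $T=KB^2/\rho$, this has the order of the last term in (1).

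## 4 Bandit Algorithms over an AWGN Channel

### 4.1 Our Encoding Algorithms

**Linear encoding.** In the $\mathtt{CAS}$ encoder of [10], with center $V$ and gain $\theta$, the client sends $\theta(X-V)$. The learner decodes $V+Y/\theta=X+Z/\theta$.

To form an *$m$-estimate* of arm $i$, pull it $\lceil\log B\rceil+m$ times. The $k$th pull uses gain $\theta_k=1\wedge(2^{k-1}/B)$ and is centered at the previous decoded reward, or at $0$ if $k=1$. Return the average of the last $m$ decoded rewards.

The last $m$ pulls have gain $1$, so the error is subgaussian with variance factor $2/m$. The expected squared input is at most $1$ for the first pull, and at most $\theta_k^2(2+\theta_{k-1}^{-2})\le6$ for each later pull.

**On–off encoding.** In a *test* of arm $i$ with threshold $w$ and amplitude $a$, the client sends $a\mathbf 1\{X\ge w\}$. The test is *positive* if $Y>a/2$ and *negative* otherwise. It is *faulty* if $|Z|\ge a/2$ or $|X-\mu_i|\ge a$. Given the past, a fault has probability at most

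$$\delta(a)=4e^{-a^2/8}.$$

A test that is not faulty satisfies

$$
\text{positive}\ \Rightarrow\ \mu_i>w-a,\qquad
\text{negative}\ \Rightarrow\ \mu_i<w+a\ \text{ and the input is }0.\tag{4}
$$

A *reversed test* is defined in the same way, with input $a\mathbf 1\{X<w\}$.

### 4.2 Warm-up: Paying for Energy by Waiting

The learner maintains an *incumbent* arm $I$, initially arbitrary. A *routine* is a finite adaptive sequence of pulls that depends on earlier rounds only through $I$. Its *energy* is the expected sum of its squared inputs, and its *cost* is the expected sum of the gaps of the arms it pulls.

**Lemma 4.1.** *Suppose that a routine has energy at most $W$, and fix a power share $\rho'>0$. Before starting the routine, play $I$ with input $0$ for $U$ rounds, where $U$ is drawn independently and uniformly from $\{0,\dots,\lceil W/\rho'\rceil-1\}$. Then the routine contributes at most $\rho'$ to the left side of (3) in every round. The wait incurs regret at most $W\,\mathbb E[\Delta_I]/\rho'$.*

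*Proof.* Let $t_0$ be the number of rounds before the wait. Let $c_k$ be the routine's $k$th input, with $c_k=0$ outside its duration. The routine uses fresh rewards and noise and ignores the wait, so $U$ is independent of $(t_0,I,(c_k)_k)$. With $L=\lceil W/\rho'\rceil$, the contribution to round $t$ is

$$\mathbb E\,c_{t-t_0-U}^2=\frac1L\sum_{u=0}^{L-1}\mathbb E\,c_{t-t_0-u}^2\le\frac WL\le\rho'.$$

The regret bound follows from $U\le W/\rho'$. ∎

A better incumbent therefore makes energy cheaper, and the extra energy can be used to find a still better incumbent.

### 4.3 Three Exploration Routines

The lemmas in this subsection are proved in Appendix C.

**The routine $\mathtt{Search}(q,r)$.** Set $n=qr$, $a=6\sqrt{\ln(Kq^r)}$ and $b=4\sqrt{\ln(q^r)}$. Tests have amplitude $a$ unless stated otherwise.

An *auction* on a set $\mathcal A$ starts with $[l,u]=[-B,B]$ and an arbitrary leader in $\mathcal A$. It performs the following step $r$ times.

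> Divide $[l,u]$ into $q$ equal pieces. Go through the $q-1$ cut points from highest to lowest, testing each arm of $\mathcal A$ at each cut point, and stop at the first positive test. That arm becomes the leader, and $[l,u]$ becomes the piece immediately above that cut point. If no test is positive, keep the leader and take the lowest piece.

If $n^2\le4K$, the routine has three steps.

1. Run an auction on a uniformly random set $\mathcal A_1$ of $\lceil K/n\rceil$ arms, obtaining a leader $I_1$ and an interval $[l,u]$.
2. Test every arm once with threshold $u+2a$ and amplitude $b$. Let $\mathcal A_2$ be the set of positive arms.
3. Run a new auction on $\mathcal A_2\cup\{I_1\}$. Its leader is the new incumbent.

The smaller amplitude in Step 2 is important. That step only has to shrink the candidate set, so its transmissions need not pay the energy $\ln K$ required to identify an arm.

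We use the case $n^2>4K$ only with $q=2$. There we run a single auction on all arms and make its leader the incumbent. After each step of this auction, we test every remaining arm other than the leader at threshold $l-2a$, and discard the negative ones.

Let $q_0=2\vee\lfloor\sqrt{\ln K}\rfloor$. Call an integer $r\ge1$ *admissible* if $6\sqrt{\ln(K2^r)}\le B2^{-r}$. Every positive integer below an admissible one is admissible.

**Lemma 4.2.**

(a) *$\mathtt{Search}(q_0,1)$ has energy $O(\ln K)$ and cost $O(KB)$. Its output satisfies $\|\Delta_I\|\lesssim B/\sqrt{\ln K}+\sqrt{\ln K}$.*

(b) *For admissible $r$, $\mathtt{Search}(2,r)$ has energy $O(r^4\ln K)$ and cost $O(KB)$. Its output satisfies $\|\Delta_I\|\lesssim B2^{-r}$.*

**The routine $\mathtt{Refine}(d)$.** This routine reaches accuracies finer than $\sqrt{\ln K}$, at which many tests are faulty. Let $m=\lceil24\ln K\rceil$.

1. Form $m$-estimates of $I$ and of a uniformly random set of $\lceil\sqrt K\rceil$ arms. Let $c$ be the largest estimate plus $1$.
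2. Test each arm up to $m$ times with threshold $c+d$ and amplitude $d$. Drop an arm as soon as its negative tests outnumber its positive tests.
3. Form $m$-estimates of the arms not dropped. The new incumbent $I'$ is the arm with the largest estimate from Steps 1 and 3.

**Lemma 4.3.** *If $B<K^2$ and $d\ge8$, then $\mathtt{Refine}(d)$ has cost $O(KB)$ and energy $O(Ke^{-d^2/16}+d^2\sqrt K\ln K)$. Moreover,*

$$\|\Delta_{I'}\|\le3d+3e^{-d^2/16}\|\Delta_I\|.$$

**The routine $\mathtt{Prune}$.** This routine prepares centers for $\mathtt{CAS}$ when $\tau>1$. Let $k_0=\lceil6\sqrt{\ln(e\tau)}\rceil$ and $k_1=k_0+\lceil4\sqrt{\ln B}\rceil$.

1. Form a $1$-estimate $c$ of $I$.
2. For each arm other than $I$, run reversed tests with threshold $c-2k$ and amplitude $k$, for $k=k_0,\dots,k_1$. Discard the arm at its first positive test. Let $\mathcal A$ consist of $I$ and the surviving arms.
3. Pull each $i\in\mathcal A$ once, using $\mathtt{CAS}$ with center $c$ and gain $1$. Let $V_i$ be the decoded reward.

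**Lemma 4.4.** *Suppose that $\tau>1$ and $\|\Delta_I\|\le D$, where $D\ge1$. Then $\mathtt{Prune}$ has energy $O(\log B+K(k_0^2+D^2))$ and cost $O(K(B+k_0^2+D^2))$. Moreover, $\mathbb E\min_{i\in\mathcal A}\Delta_i\lesssim D/\tau$.*

### 4.4 $\mathtt{OE}\text{-}\mathtt{MOSS}$ bandit algorithm

Our algorithm performs on–off exploration and then runs $\mathtt{MOSS}$. Every routine is preceded by the wait of Lemma 4.1, with $W$ equal to the instance-independent energy bound used in Appendix A. Play stops when round $T$ is completed.

**Phase 1:** Run $\mathtt{Search}(q_0,1)$ with power share $\rho/8$. Let $\bar r$ be the largest admissible integer not exceeding $\log(2T)$, or $0$ if there is none. Define

$$r_1=\big\lceil64\vee(\ln K)^{1/8}\vee\rho^{1/4}\big\rceil,\qquad r_{j+1}=\big\lceil2^{r_j/6}\big\rceil.$$

If $\bar r\ge1$, run $\mathtt{Search}(2,r_j\wedge\bar r)$ with share $\rho2^{-j-3}$ for $j=1,2,\dots$, ending with the first $j$ such that $r_j\ge\bar r$. If $2^{\bar r}>T$, play the incumbent silently for the rest of the game.

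**Phase 2:** Let $x_0=4\vee(B\wedge\sqrt{\ln(KB)})$ and $x_j=\log x_{j-1}$. Skip this phase if $B\ge K^2$ or $\tau\le K^{-1/4}$. Otherwise, for $j=1,2,\dots$ and as long as $x_{j-1}>4\vee M^{1/3}$, run $\mathtt{Refine}(d_j)$ with $d_j=8\sqrt{h^2+x_j}$ and share $\rho/(2x_{j-1})$.

**Phase 3:** If $\tau\le1$, play the incumbent silently for the rest of the game. Otherwise, run $\mathtt{Prune}$ with share $\rho/4$. Then start $\mathtt{MOSS}$ afresh on $\mathcal A$, with horizon $T$ and variance factor $1+12/\rho$. Rewards of arm $i$ are encoded by $\mathtt{CAS}$ with center $V_i$ and gain $\sqrt{\rho/12}$.

**Theorem 4.5.** *There is a universal constant $C$ such that, for all $K\ge2$, $T\ge1$, $B\ge1$ and $\mathtt{SNR}>0$, and on every instance, $\mathtt{OE}\text{-}\mathtt{MOSS}$ satisfies (3) in every round and has regret*

$$R_T\le C\,(BT\wedge\Phi).$$

Each routine in the first two phases costs $O(KB)$. The proof, in Appendix A, shows that there are $O(1+\Lambda_1+\Lambda_2)$ such routines and that their waiting costs sum to $O(\Phi)$.

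## 5 Concluding Remarks

The characterization (2) settles the additive gap left in [10]. A weak channel multiplies the reward range by $\ln K/\mathtt{SNR}$ rather than $K/\mathtt{SNR}$, because poor arms can be rejected by silence.

We have not optimized the constants, and our scheme relies on occasional large amplitudes. It would be interesting to find the corresponding characterization under a peak constraint, where Remark 2 shows that the answer differs, or when the downlink is also noisy.

## References

[1] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," *COLT*, 2017.

[2] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[3] R. W. Floyd and R. L. Rivest, "Expected time bounds for selection," *Commun. ACM*, 1975.

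[4] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, 2010.

[5] O. A. Hanna, L. F. Yang and C. Fragouli, "Solving multi-arm bandit using a few bits of communication," *AISTATS*, 2022.

[6] J. Haupt, R. M. Castro and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, 2011.

[7] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[8] I. Lau, D. McMorrow, K. Jamieson and J. Scarlett, "Batched stochastic linear bandits with 1-bit communication constraints," arXiv:2605.30976, 2026.

[9] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," *IEEE Trans. Inf. Theory*, 2014.

[10] P. Mayekar, J. Scarlett and V. Y. F. Tan, "Communication-constrained bandits under additive Gaussian noise," *ICML*, 2023; arXiv:2304.12680.

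[11] A. Mitra, H. Hassani and G. J. Pappas, "Linear stochastic bandits over a bit-constrained channel," arXiv:2203.01198, 2022.

[12] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback–I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.

[13] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

## Appendix A: Proof of Theorem 4.5 (Regret bound of $\mathtt{OE}\text{-}\mathtt{MOSS}$)

Every scheme has $R_T\le2BT$, so we need to verify (3) and show that $R_T\lesssim\Phi$. Gaps are nonnegative, so we may charge each wait and routine in full even if the horizon interrupts it.

**Power.** The shares in Phase 1 sum to at most $\rho/4$. So do those in Phase 2, since each executed stage has $x_{j-1}>4$ and $x_{j-1}\ge2x_j$. The share of $\mathtt{Prune}$ is $\rho/4$.

The decoded rewards used by $\mathtt{MOSS}$ equal $X+Z\sqrt{12/\rho}$ and do not involve the centers. Given $\mathcal A$, the errors $V_i-\mu_i$ are therefore independent of the arms that $\mathtt{MOSS}$ chooses and of its starting round. They have mean zero and variance at most $2$. Hence $\mathtt{MOSS}$ contributes at most $(\rho/12)(1+2)=\rho/4$ in each round. Adding the four contributions proves (3).

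**Phase 1.** By Lemmas 4.1 and 4.2, the first wait costs $O(B\ln K/\rho)$. With $r=r_1\wedge\bar r$, the next wait costs at most a constant times

$$\frac{r^4\ln K}{\rho}\Big(\frac B{\sqrt{\ln K}}+\sqrt{\ln K}\Big)\lesssim\frac{B\ln K}\rho+B\sqrt{\ln K}\lesssim\Phi.$$

For the first summand we used $r^4\lesssim\sqrt{\ln K}+\rho$. For the second we used admissibility, which gives $r^4\sqrt{\ln K}\le r^42^{-r}B\lesssim B$.

For $j\ge1$, the wait before stage $j+1$ costs at most a constant times

$$2^jr_{j+1}^42^{-r_j}\,\frac{B\ln K}\rho\lesssim2^{j-r_j/3}\,\frac{B\ln K}\rho.$$

Since $2^{r/6}\ge6r$ for $r\ge64$, we have $r_{j+1}\ge6r_j$. These costs therefore sum to $O(B\ln K/\rho)$.

The same inequality gives $r_{j+2}\ge2^{r_j}$. Also, $\log^*r_1\ge\log^*(K\vee\rho)-O(1)$ and $2^{\bar r}\le B\wedge2T$. Thus Phase 1 has $O(1+\Lambda_1)$ routines, each costing $O(KB)$.

At the end of the phase, $\|\Delta_I\|\lesssim B2^{-\bar r}$, which is trivially true also when $\bar r=0$. If $2^{\bar r}>T$, the rest of the game costs $O(B)$ and we are done. Otherwise, $\bar r+1$ is not admissible, so $B2^{-\bar r}\lesssim\sqrt{\ln(KB)}$. Consequently, $\|\Delta_I\|\le C_1x_0$ for a universal constant $C_1\ge48$.

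**Phase 2.** We show that this phase costs $O(\Phi)$ and leaves an incumbent satisfying

$$
\|\Delta_I\|\lesssim h+x\quad\text{for a known }x\ge1\text{ with }T_0x^3\lesssim\Phi.\tag{5}
$$

If $B\ge K^2$, take $x=x_0\lesssim\sqrt{\ln B}$. Then $T_0x^3\lesssim\sqrt B(\ln B)^{3/2}/s\lesssim B/s\lesssim\Phi$. If $B<K^2$ and $\tau\le K^{-1/4}$, then $x_0\lesssim\sqrt{\ln K}\lesssim h$, and we take $x=1$. In both cases the phase is skipped.

Now suppose that $B<K^2$ and $\tau>K^{-1/4}$. Then $h,x_0\lesssim\sqrt{\ln K}$, and

$$
e^{-d_j^2/16}\le e^{-4h^2}x_{j-1}^{-4}\le(\tau\wedge1)\,x_{j-1}^{-4}.\tag{6}
$$

By induction, $\|\Delta_I\|\le C_1(h+x_j)$ after stage $j$. Indeed, Lemma 4.3 bounds this norm by

$$24(h+x_j)+3C_1e^{-4h^2}x_{j-1}^{-4}(h+x_{j-1})\le24(h+x_j)+C_1/2.$$

Next, $d_j^2\lesssim\ln K$, so

$$d_j^2\sqrt K\ln K\lesssim K^{3/4}/(\ln K)^2\lesssim K(\tau\wedge1)\,x_{j-1}^{-4}.$$

Together with (6), this shows that stage $j$ has energy $O(K(\tau\wedge1)x_{j-1}^{-4})$. Since $K(\tau\wedge1)/\rho\le T_0$, its wait costs $O(T_0h/x_{j-1}^2)$. The waits therefore cost $O(T_0h)=O(\Phi)$ in total.

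We have $T\ge K^{3/4}$, and hence $x_0\lesssim B\wedge T$. Each stage reduces $\log^*x_j$ by one, so there are $O(1+\Lambda_2)$ stages, each costing $O(KB)$. The final value $x$ satisfies $T_0x^3\le64T_0+T_0M=64T_0+KB$. This proves (5).

**Phase 3.** If $\tau\le1$, then $T=T_0$, and (5) bounds the remaining regret by $O(T_0(h+x))=O(\Phi)$.

Suppose that $\tau>1$. Then $h\le2$ and $T_0=K/s$. By (5), there is a known $D\ge1$ with $\|\Delta_I\|\le D$ and $KD^3/s\lesssim\Phi$. By Lemmas 4.1 and 4.4, $\mathtt{Prune}$ and its wait together cost at most a constant times

$$K(B+k_0^2+D^2)+\frac{D\big(\log B+K(k_0^2+D^2)\big)}\rho\lesssim KB+\frac B\rho+\frac{K(k_0^4+D^3)}s.$$

This is $O(\Phi)$, because $Kk_0^4/s\lesssim K\sqrt\tau/s=\sqrt{KT/s}\lesssim\Phi$.

Restricting play to $\mathcal A$ loses at most $T\,\mathbb E\min_{i\in\mathcal A}\Delta_i\lesssim TD/\tau=KD/s$. Finally, Lemma 2.1 bounds the regret of $\mathtt{MOSS}$ against the best arm in $\mathcal A$ by $O(\sqrt{KT/s}+KB)$. Both quantities are $O(\Phi)$. ∎

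## Appendix B: Proof of Theorem 3.1 (Lower Bound)

Fix a scheme satisfying (3), and let $R$ be its worst-case regret. Let $N_j$ be the number of pulls of arm $j$. The *transcript* at time $t$ consists of the learner's seed and $Y_1,\dots,Y_t$. It determines $A_{t+1}$ and the next encoder $f_{t+1}=C_{t+1}(\cdot,S_{t+1})$.

By the chain rule, the KL divergence between two transcript laws is the expected sum, under the first law, of the conditional divergences of the outputs. For any encoder $f$ and real $v$, convexity gives

$$
\mathrm{KL}\big(f(X)+Z\,\big\|\,v+Z\big)\le\tfrac12\mathbb E(f(X)-v)^2.\tag{7}
$$

Let $p$ be the distribution with mass $e^{-2n^2}$ at each nonzero integer $n$ and the remaining mass at $0$. It is symmetric. Since $n^{2k}\le k!\,e^{n^2}$, its even moments satisfy

$$\mathbb EX^{2k}\le2\,k!\sum_{n\ge1}e^{-n^2}\le k!\le(2k-1)!!.$$

Thus $p$ is subgaussian with variance factor $1$ and is a valid reward distribution. For $X\sim p$ and a positive integer $a$, we have $f(a)^2\le e^{2a^2}\mathbb Ef(X)^2$. Hence (7) yields

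$$
\mathrm{KL}\big(f(X)+Z\,\big\|\,f(a)+Z\big)\le2e^{2a^2}\,\mathbb Ef(X)^2.\tag{8}
$$

It suffices to prove $R\gtrsim BT\wedge\Phi'$ for each summand $\Phi'$ of $\Phi$.

### B.1 The terms $KB$ and $B\ln K/\rho$

Under $\mathbb P_j$, let arm $j$ always pay $B$ and let the other arms pay $0$. Put $\pi_t=\frac1K\sum_j\mathbb P_j(A_t=j)$, so that $R\ge B\sum_t(1-\pi_t)$.

The time of the first pull of arm $j$ has the same law under $\mathbb P_j$ as on the all-zero instance. Hence $\pi_t\le t/K$, and $R\gtrsim B(T\wedge K)$, as in [10]. This proves the theorem when $T<K$. From now on we assume $T\ge K$, so that $R\gtrsim KB$.

Let $\mathbb Q$ be the transcript law when every input is replaced by $0$. Up to time $t-1$, we have $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le\rho(t-1)/2$. Data processing and convexity give

$$\mathrm{kl}(\pi_t,1/K)\le\rho(t-1)/2,$$

where $\mathrm{kl}$ is the binary divergence. Since $\mathrm{kl}(3/4,1/K)>\frac16\ln K$ for $K\ge2$, we have $\pi_t<3/4$ whenever $t-1\le\ln K/(3\rho)$. Thus $R\gtrsim B(T\wedge\ln K/\rho)$.

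### B.2 The first term of $\Phi$

Consider an instance $\mathbb P_0$ with identical arms, and instances $\mathbb P_j$ in which only arm $j$ is changed, with its mean raised by $\gamma$. Suppose that

$$
\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le K/8.\tag{9}
$$

Pinsker's and Jensen's inequalities give $\frac1K\sum_j\mathbb E_jN_j\le T/K+T/4\le3T/4$. Hence $R\ge\gamma T/4$.

*Case $\tau\ge1/120$.* We use a two-point construction as in [10], keeping track of the energy spent on each arm. Take Bernoulli rewards with means $1/2$ and $1/2+\gamma$, where $\gamma=\frac1{12}(1\wedge\tau^{-1/2})$.

For an encoder $f$, let $\varphi_0$ and $\varphi_1$ be the output densities given rewards $0$ and $1$. Bounding KL by $\chi^2$, the divergence from one pull of arm $j$ is at most

$$4\gamma^2\int\frac{(\varphi_1-\varphi_0)^2}{\varphi_0+\varphi_1}\le8\gamma^2\int(\sqrt{\varphi_1}-\sqrt{\varphi_0})^2=16\gamma^2\big(1-e^{-(f(1)-f(0))^2/8}\big).$$

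This is at most $16\gamma^2(1\wedge\mathbb Ef(X)^2)$, where $X$ is uniform on $\{0,1\}$. Summing over arms and rounds and using (3), the left side of (9) is at most $16\gamma^2sT\le K/9$.

*Case $\tau<1/120$.* Here $s=\rho$, because $T\ge K$. Let all arms have law $p$ under $\mathbb P_0$. Under $\mathbb P_j$, let arm $j$ always pay

$$\gamma=\Big\lfloor B\wedge\sqrt{\tfrac12\ln\tfrac1{16\tau}}\Big\rfloor\ge1.$$

By (8), the left side of (9) is at most $2e^{2\gamma^2}\rho T\le K/8$.

In both cases, $\gamma\gtrsim B\wedge\sqrt{\ln(1+1/\tau)}$, as required.

### B.3 The term $KB\Lambda_1$

Put $\lambda=1\vee\frac R{KB}$. Since $\lambda KB\lesssim R$, it remains to prove that $\Lambda_1\lesssim\lambda$ and $\Lambda_2\lesssim\lambda$.

Under $\mathbb P$, let arm $1$ always pay $0$ and let all other arms pay $-B$. Some arm $j\ge2$ has $\mathbb E_{\mathbb P}N_j\le\lambda K/(K-1)\le2\lambda$. Let $\mathbb Q$ correspond to changing its reward to $B$. Then $\mathbb E_{\mathbb Q}[T-N_j]\le\lambda K$.

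Let $L_t=d\mathbb P/d\mathbb Q$ be the likelihood ratio of the transcript at time $t$. It changes only when arm $j$ is pulled. At such a round, under $\mathbb P$,

$$\ln(L_t/L_{t-1})=g_t^2/2+g_tZ_t,\qquad g_t=f_t(-B)-f_t(B).$$

Let $t_k$ be the round of the $k$th pull of arm $j$, with $t_0=0$ and $t_k=\infty$ if there is no such pull. Define

$$y_0=\lceil16(\lambda K+\rho)\rceil,\qquad y_{k+1}=\lceil e^{5y_k^4}\rceil,\qquad G_k=\{t_k\le T,\ L_{t_k}\le y_k\}.$$

Fix $k$ such that $y=y_k$ satisfies $y^2\le T$, and write $t'=t_{k+1}$. Because arms are chosen from the preceding transcript, $(t'-1)\wedge T$ is a stopping time. On $G_k$, the likelihood ratio at this time is at most $y$. Therefore $\mathbb P(G_k\cap F)\le y\,\mathbb Q(F)$ for every event $F$ determined by this time.

We bound four events using Markov's inequality.

1. If $t'>y^2$, then at least $y^2-k\ge y^2/2$ pulls avoid arm $j$. Thus $\mathbb Q(t'>y^2)\le2\lambda K/y^2$, and $\mathbb P(G_k,\ t'>y^2)\le2\lambda K/y$.
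2. The first $y^2$ rounds use energy at most $\rho y^2$ under $\mathbb Q$. Thus $\mathbb P(G_k,\ t'\le y^2,\ |f_{t'}(B)|>y^2)\le y\cdot\rho/y^2=\rho/y$.
3. The same energy bound under $\mathbb P$ gives $\mathbb P(t'\le y^2,\ |f_{t'}(-B)|>y^2)\le\rho/y^2$.
4. We have $\mathbb P(t'\le y^2,\ |Z_{t'}|>y^2)\le y^{-4}$.

On $G_k$ and outside these events, $t'\le T$ and $L_{t'}\le ye^{4y^4}\le y_{k+1}$. It follows that

$$\mathbb P(G_k\setminus G_{k+1})\le4(\lambda K+\rho)/y_k.$$

Let $m$ be the least index with $y_m^2>T$. The event $G_0$ is certain and $\sum_k1/y_k\le2/y_0$, so $\mathbb P(G_m)\ge1/2$. Hence $m/2\le\mathbb E_{\mathbb P}N_j\le2\lambda$, and

$$\log^*T\le\log^*y_0+O(m+1)\le\log^*(K\vee\rho)+O(\lambda).$$

This gives $\Lambda_1\lesssim\lambda$.

### B.4 The term $KB\Lambda_2$

If $\rho\ge1$, then $M\ge B$ and $\Lambda_2=0$. Assume that $\rho<1$, so that $\rho T_0\le K$. Define

$$a_0=\lceil8\lambda M\rceil,\qquad a_{k+1}=\lceil256\,a_ke^{2a_k^2}\rceil,\qquad t_k=\lfloor8\lambda KB/a_k\rfloor.$$

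Let $m$ be the least index with $a_m>B$. Since $KB=MT_0$, we have $t_k\le T_0a_0/a_k\le T$. For $k<m$,

$$
t_k-t_{k+1}\ge\frac{4\lambda KB}{a_k},\qquad\frac{\rho\,t_{k+1}}K\le\frac{a_0}{a_{k+1}}\le\frac{e^{-2a_k^2}}{256}.\tag{10}
$$

Draw an instance at random. Arm $1$ has law $p$. Each other arm, independently and with equal probabilities, is *ordinary* (it has law $p$) or *poor* (it always pays $-B$). We show that a typical poor arm is pulled in each window $(t_{k+1},t_k]$ with probability at least $1/2$.

Fix $k<m$, an arm $j\ge2$, and the types of the other arms. Let $\mathbb P^{o}$, $\mathbb P^{-}$ and $\mathbb P^{+}$ be the transcript laws when arm $j$ is ordinary, is poor, and always pays $a_k$, respectively. Let $\mathbb P^{\varnothing}$ be the law when all inputs from arm $j$ are replaced by $0$. Let $W^o$ and $W^-$ be the energies spent on arm $j$ up to time $t_{k+1}$ under $\mathbb P^o$ and $\mathbb P^-$.

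For transcripts at time $t_{k+1}$, (7) and (8) give

$$\mathrm{KL}(\mathbb P^-\|\mathbb P^\varnothing)\le\frac{W^-}2,\qquad\mathrm{KL}(\mathbb P^o\|\mathbb P^\varnothing)\le\frac{W^o}2,\qquad\mathrm{KL}(\mathbb P^o\|\mathbb P^+)\le2e^{2a_k^2}W^o.$$

By Pinsker's inequality and the triangle inequality, the total variation distance between $\mathbb P^-$ and $\mathbb P^+$ at that time is at most $2e^{a_k^2}\sqrt{W^o+W^-}$.

Let $F$ be the event that arm $j$ is not pulled in $(t_{k+1},t_k]$. Under $\mathbb P^+$, every other arm has gap at least $a_k$. The bound $R\le\lambda KB$ and (10) therefore give $\mathbb P^+(F)\le1/4$. Given the transcript at time $t_{k+1}$, the probability of $F$ does not depend on the law of arm $j$. Hence

$$\mathbb P^-(F)\le\tfrac14+2e^{a_k^2}\sqrt{W^o+W^-}.$$

Now average over $j\ge2$ and the types of the other arms. By (3), the average of $W^o+W^-$ is at most $2\rho t_{k+1}/(K-1)\le4\rho t_{k+1}/K$. Jensen's inequality and (10) then bound the average of $\mathbb P^-(F)$ by $1/2$.

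The $m$ windows are disjoint, each arm $j\ge2$ is poor with probability $1/2$, and each pull of a poor arm costs $B$. Thus $R\ge(K-1)Bm/4$, and so $m\le8\lambda$. Consequently,

$$\log^*B\le\log^*a_m\le\log^*a_0+O(m)\le\log^*M+O(\lambda).$$

This gives $\Lambda_2\lesssim\lambda$ and completes the proof of Theorem 3.1. ∎

### B.5 Proof of Remark 2

Use the two instances of B.3, for any $T$, choosing $j$ so that $\mathbb E_{\mathbb P}N_j\le2R/(KB)$. The peak constraint gives $g_t^2\le4\rho$, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le z$, where $z=4\rho R/(KB)$.

The Bretagnolle–Huber inequality [7, Theorem 14.2] states that $\mathbb P(F)+\mathbb Q(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $F$. Taking $F=\{N_j>T/2\}$ gives $2R\ge\frac{BT}4e^{-z}$. Therefore $e^{2z}-1\ge ze^z\ge\rho T/(2K)$, which rearranges to the claim. ∎

## Appendix C: Proofs of Intermediary Results in the Proof of Theorem 4.5

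### C.1 Proof of Lemma 4.2

Let $\varepsilon=Bq^{-r}$, and note that $n\le q^r$. Let $G$ be the event that no test of amplitude $a$ is faulty and that every reward in Step 2, if that step is run, differs from its mean by less than $a$. There are at most $3nK$ tests, so

$$\mathbb P(G^c)\le3nK\delta(a)\le12(Kq^r)^{-3}.$$

Thus $G^c$ contributes $O(1)$ to the energy, $O(B)$ to the cost, and $O(\varepsilon^2)$ to $\mathbb E\Delta_I^2$.

On $G$, (4) shows by induction that an auction on $\mathcal A$ maintains

$$
\mu_{\text{leader}}\ge l-a,\qquad\max_{i\in\mathcal A}\mu_i\le u+a.\tag{11}
$$

The auction uses at most $n|\mathcal A|$ tests, at most $r$ of which have nonzero input. It ends with $u-l=2\varepsilon$.

*Case $n^2\le4K$.* Let $H$ be the set of arms whose means exceed every mean in $\mathcal A_1$. By Fact 1, $\mathbb E|H|\le n$. On $G$, an arm with nonzero input in Step 2 has mean greater than $u+a$, so it belongs to $H$. The energy is therefore at most

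$$2ra^2+nb^2+O(1)\lesssim r\ln K+qr^2\ln q.$$

Each noise variable in Step 2 has magnitude at least $b/2$ with probability at most $2q^{-2r}$. Hence $\mathbb E[|\mathcal A_2|\mathbf 1_G]\le n+2Kq^{-2r}$. The expected number of pulls on $G$ is at most

$$n\lceil K/n\rceil+K+n(n+2Kq^{-2r}+1)\lesssim K,$$

so the cost is $O(KB)$.

For the accuracy, work on $G$ and let $u$ be the endpoint from Step 1. If $\mu^*<u+3a$, then $\Delta_{I_1}\le2\varepsilon+4a$. Otherwise, a fixed optimal arm sends $b$ in Step 2, and it enters $\mathcal A_2$ unless its noise has magnitude at least $b/2$. Step 3 loses at most a further $2\varepsilon+2a$. Thus the output has gap $O(\varepsilon+a)$ outside an event of probability $O(q^{-2r})$, and $\|\Delta_I\|\lesssim\varepsilon+a$.

Since $q_0^2\le4K$ and $q_0\ln q_0\lesssim\ln K$, part (a) follows. Admissibility means that $a\le\varepsilon$, so part (b) also follows in this case.

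*Case $n^2>4K$, with $q=2$ and $r$ admissible.* On $G$, an optimal arm has mean at least $l-a$, so (4) shows that it is never discarded. By (11), the output has gap at most $2\varepsilon+2a\le4\varepsilon$.

An arm that remains after $k$ steps has mean at least $l-3a$. Its gap is therefore at most $2B2^{-k}+4a\le6B2^{-k}$. Each step, including the discarding, uses at most $2K$ tests, so the cost is $O(KB)$. Since $K<r^2$, the energy is at most $2rKa^2+O(1)\lesssim r^4\ln K$. ∎

### C.2 Proof of Lemma 4.3

Because $B<K^2$, each estimate uses $O(\ln K)$ pulls and energy. It errs by more than $1$ with probability at most $2e^{-m/4}\le2K^{-6}$. There are at most $2K$ estimates, so all are accurate to within $1$ except on an event $F$ of probability at most $4K^{-5}$.

Call arm $i$ *high* if $\mu_i>c$ and *low* otherwise. Outside $F$, every arm estimated in Step 1 is low. By Fact 1, the expected number of high arms is $O(\sqrt K)$. In Step 2, each of them uses at most $m$ pulls and energy $md^2$.

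Condition on Step 1, and write $\delta=\delta(d)\le1/16$. A test of a low arm is positive, or has nonzero input, only if it is faulty. The arm's count of positive minus negative tests therefore has drift at most $-(1-2\delta)$, and it is stopped at $-1$ or after $m$ tests. By Wald's identity, the arm uses at most $2$ tests and energy $2\delta d^2$ in expectation. To survive, it needs at least $m/2$ positive tests, which has probability at most $2^m\delta^{m/2}\le1/K$.

It follows that $O(\sqrt K)$ arms reach Step 3 in expectation. The expected number of pulls is $O(K+\sqrt K\ln K)=O(K)$, and the energy is $O(K\delta d^2+d^2\sqrt K\ln K)$. Since $\delta d^2\lesssim e^{-d^2/16}$, the cost and energy bounds follow.

Outside $F$, the mean of $I'$ is at least $c-2$, and it is at most $2$ below the mean of any estimated arm. If $\mu^*<c+2d$, this gives $\Delta_{I'}\le2d+2$.

If instead $\mu^*\ge c+2d$, each test of a fixed optimal arm is negative with probability at most $\delta$. By the gambler's ruin formula, that arm is dropped with conditional probability at most $\delta/(1-\delta)\le2\delta$. Outside $F$, we have $\Delta_{I'}\le2$ if it survives and $\Delta_{I'}\le\Delta_I+2$ if it does not. Minkowski's inequality now gives

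$$\|\Delta_{I'}\|\le2d+2+\sqrt{2\delta}\,\|\Delta_I\|+2B\sqrt{4K^{-5}}\le3d+3e^{-d^2/16}\|\Delta_I\|.\qquad∎$$

### C.3 Proof of Lemma 4.4

Step 1 has energy $O(1+\log B)$ and cost $O(D(1+\log B))=O(D^2+B)$. Given $I$, the error $c-\mu_I$ is subgaussian with variance factor $2$. Thus $\xi=|\mu^*-c|$ satisfies $\|\xi\|\le D+2$.

Condition on $I$ and $c$. Fix an arm $i\ne I$, and put $g=c-\mu_i$. If its reversed test with amplitude $k$ is not faulty, then

$$
\text{positive}\ \Rightarrow\ g>k,\qquad\text{negative}\ \Rightarrow\ g<3k\ \text{ and the input is }0.\tag{12}
$$

*Energy of Step 2.* Faulty tests contribute at most $\sum_kk^2\delta(k)=O(1)$. There is at most one non-faulty positive test. If it occurs at some $k\ge3k_0$, then $g>k$, so by (12) the earlier negative test with amplitude $\lfloor k/3\rfloor$ was faulty. The arm therefore uses energy at most

$$9k_0^2+\sum_kk^2\delta(\lfloor k/3\rfloor)+O(1)\lesssim k_0^2.$$

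*Energy of Step 3.* If $g\ge3k_0$ and the arm survives, then its test with amplitude $k_1\wedge\lfloor g/3\rfloor$ was faulty. Since $\delta(k_1)\le4/B^2$ and $\sup_{g\ge0}g^2\delta(\lfloor g/3\rfloor)<\infty$, we obtain

$$[g]_+^2\;\mathbb P(i\in\mathcal A\mid I,c)\le9k_0^2+O(1)+4g^2/B^2.$$

A survivor's pull uses energy at most $1+g^2\le1+[g]_+^2+\xi^2$. Also, $|g|\le2B+|c-\mu_I|$. Averaging over $I$ and $c$ gives energy $O(k_0^2+D^2)$ per arm. The pull of $I$ uses energy at most $3$.

*Cost.* If $g\ge3k_1$, every non-faulty test is positive. The arm is then tested at most twice in expectation, at cost at most $4B$. Otherwise, $\Delta_i\le\xi+3k_1$, and the arm is tested at most $k_1$ times. The expected cost per arm in Step 2 is thus $O(B+k_1(D+k_1))=O(B+k_0^2+D^2)$. Step 3 costs at most $2KB$.

*Accuracy.* By (12), a fixed optimal arm is discarded only if one of its tests is faulty or $c-\mu^*>k_0$. Since $\mu^*\ge\mu_I$, the probability of this given $I$ is at most

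$$\sum_{k\ge k_0}\delta(k)+e^{-k_0^2/4}\lesssim1/\tau.$$

Because $I\in\mathcal A$ always, we conclude that $\mathbb E\min_{i\in\mathcal A}\Delta_i\lesssim\mathbb E[\Delta_I]/\tau\le D/\tau$. ∎
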